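# Minimax rates for nonparametric regression with NA and NOD errors having an irregular density

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether negative dependence can worsen the best attainable rate in fixed design regression when the common error distribution is known. For Hölder functions of exponent at most one on a regular grid, and for every error density comparable to a piecewise monotone one, we determine the pointwise and uniform minimax rates under NA and under NOD errors. The two classes have the same rates, given by an explicit modulus built from the concentration functions of the tails. These rates can be polynomially slower than those for independent errors with the same density. For arbitrary continuous marginals we also give a necessary and sufficient condition for consistent testing, which is the same for NA, NOD and pairwise NQD samples.

**AMS Mathematical Subject Classification:** 62G08; 62C20; 60E15.

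**Keywords:** NOD errors, negative association, minimax rate, concentration function, nearest neighbors

## 1 Introduction

We observe

$$Y_{ni}=g(x_{ni})+\varepsilon_{ni},\qquad i=1,\dots,n, \tag{1.1}$$

at known points $x_{ni}\in[0,1]^q$ and wish to estimate $g$. The usual estimator is a weighted average $\sum_i W_{ni}(x)Y_{ni}$.

This estimator has been studied under a succession of assumptions on the errors. Georgiev [1] treated independent errors, Roussas [2] mixing errors, and Liang and Jing [3] negatively associated (NA) errors. Yang et al. [4] passed from NA to negatively orthant dependent (NOD) errors, with nearest neighbor weights as their example. Later work includes complete consistency [5], widely dependent errors [6] and pairwise negatively quadrant dependent (NQD) errors [7]. These results concern linear estimators, and they suggest that negative dependence costs nothing.

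Linear estimators are not always best, however. For independent errors, Stone's rates [8] are optimal when the error density is regular, but a jump or a pole permits faster estimation. See Ibragimov and Has'minskii [9] for location models, and [10–12] for regression with a singularity at an end of the support. Do these faster rates survive negative dependence? Does the step from NA to NOD taken in [4] change the best possible rate?

The dependence classes, due to Lehmann [13] and Joag-Dev and Proschan [14], are as follows.

**Definition 1.1** *A vector $(X_1,\dots,X_n)$ is NA if $\operatorname{Cov}(\phi(X_A),\psi(X_B))\le0$ for all disjoint index sets $A,B$ and all bounded coordinatewise nondecreasing $\phi,\psi$.*

**Definition 1.2** *It is NOD if, for all real $y_1,\dots,y_n$,*

$$\mathbb P\Big(\bigcap_i\{X_i\le y_i\}\Big)\le\prod_i\mathbb P(X_i\le y_i),\qquad \mathbb P\Big(\bigcap_i\{X_i> y_i\}\Big)\le\prod_i\mathbb P(X_i> y_i).$$

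*It is pairwise NQD if every pair of its coordinates is NOD.*

Independence implies NA, NA implies NOD, and NOD implies pairwise NQD.

In this article we answer both questions for a class of densities that contains all piecewise monotone ones. The step from NA to NOD never changes the rate in this class, whereas the step from independence to NA can change its exponent. To our knowledge, the only minimax lower bounds previously available for these error classes are those inherited from independent errors.

Our upper bounds use monotone scores. The closest earlier work on such scores is that of Feng et al. [15], who found the best asymptotic variance among convex M-estimators for independent errors. There monotonicity is a restriction on the estimator. Here the lower bounds apply to all estimators, and the information may be infinite. The main step is a construction of NA vectors with prescribed marginals (Lemma 3.4). It combines Latin hypercube sampling [16] with a Gaussian covariance inequality [17].

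We write $c,C$ for positive constants that may change from line to line, and $\Phi,\varphi$ for the standard normal distribution function and density. A distribution function $P$ is identified with its measure $dP$. The overlap $\operatorname{ov}(\mu,\nu)$ of two probability measures is the total mass of $\mu\wedge\nu$. Section 2 states the results, Section 3 contains the lemmas, and Section 4 completes the proofs.

## 2 The main results

Let $n=m^q$, and let the design be the grid $\{1/m,\dots,1\}^q$. Fix $0<\beta\le1$. Let $\mathcal G$ be the class of functions on $[0,1]^q$ with $|g|\le1$ and $|g(z)-g(z')|\le\|z-z'\|^\beta$.

All errors have the same known distribution function $F$, and no moments are assumed. For a dependence class $\mathcal C$, a point $x$ and $p>0$, put

$$r_n(\mathcal C)=\inf_{\hat g}\sup\big(E|\hat g(x)-g(x)|^p\big)^{1/p},\qquad r_n^\infty(\mathcal C)=\inf_{\hat g}\sup\big(E\|\hat g-g\|_\infty^p\big)^{1/p}.$$

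The suprema run over $g\in\mathcal G$ and over all error vectors in $\mathcal C$ with marginals $F$. The class of pairwise NQD vectors is abbreviated to NQD.

For a continuous distribution function $P$ and $l\ge1$, define the tail set

$$T_l(P)=\{y:P(y)\le2^{-l}\}\cup\{y:P(y)\ge1-2^{-l}\},$$

so that $T_1(P)=\mathbb R$. Write $T_l=T_l(F)$ and

$$\omega_l(t)=\sup_{y}\int_{[y,y+t]\cap T_l}dF,\qquad \Omega(t)=\sum_{l\ge1}2^l\omega_l(t)^2. \tag{2.1}$$

Thus $\omega_1$ is Lévy's concentration function, and $\omega_l$ is the concentration function of the $l$th tail. We use two assumptions.

$(H_1)$ $F$ is continuous.

$(H_2)$ $F$ has a density $f$, and there is $\rho\ge1$ such that, for all sufficiently small $s>0$ and all $l\ge1$,

$$\int_{T_l}[f(y)-\rho f(y-s)]^+\,dy\le\rho\,\omega_l(s).$$

By Lemma 3.3, $(H_2)$ holds whenever $c_1f_0\le f\le c_2f_0$ for some $c_1,c_2>0$ and some function $f_0$ with finitely many monotone pieces. This allows jumps, poles, zeros and gaps, and covers all unimodal densities.

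Under $(H_1)$ we have $\omega_l\le2^{1-l}$. Hence $\Omega$ is continuous and nondecreasing, and $0<\Omega(t)\le4$ for $t>0$. Since each $\omega_l$ is subadditive,

$$\Omega(t)/t^2\ge\Omega(t')/(4t'^2),\qquad 0<t\le t'. \tag{2.2}$$

Put $N_n(t)=nt^{q/\beta}\Omega(t)$, and define $t_n$ and $s_n$ by

$$N_n(t_n)=1,\qquad N_n(s_n)=\log n. \tag{2.3}$$

For large $n$, the bound $\Omega\le4$ and (2.2) give

$$(4n)^{-\beta/q}\le t_n\le s_n\le C(\log n/n)^{\beta/(2\beta+q)}. \tag{2.4}$$

**Theorem 2.1** *Assume $(H_1)$. There is an estimator $\hat g$ such that, for all $g\in\mathcal G$, $x\in[0,1]^q$ and $K\ge1$,*

$$\mathbb P\big(|\hat g(x)-g(x)|>CKt_n\big)\le\begin{cases}CK^{-q/\beta}&\text{for pairwise NQD errors},\\ C\exp(-cK^{q/\beta})&\text{for NOD errors}.\end{cases}$$

*The constants depend only on $q$ and $\beta$.*

**Theorem 2.2** *Assume $(H_2)$. There is $\eta>0$ such that, for all large $n$, every $x$ and every estimator $\hat g$, some $g\in\mathcal G$ and some NA errors with marginals $F$ satisfy*

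$$\mathbb P\big(|\hat g(x)-g(x)|\ge t_n/2\big)\ge\eta.$$

*Consequently $r_n(\mathrm{NA})\asymp r_n(\mathrm{NOD})\asymp t_n$ for every $p>0$, and $r_n(\mathrm{NQD})\asymp t_n$ for $0<p<q/\beta$.*

Next we give the rate of uniform convergence.

**Theorem 2.3** *Under $(H_1)$, $r_n^\infty(\mathrm{NOD})=O(s_n)$ for every $p>0$. Under $(H_2)$,*

$$r_n^\infty(\mathrm{NA})\asymp r_n^\infty(\mathrm{NOD})\asymp s_n.$$

The underlying testing problem can be settled without $(H_2)$. For continuous distribution functions $P,Q,R$ and $\rho\ge1$, let

$$\kappa_l(P,R)=\sup_{y\in T_l(P)}|P(y)-R(y)|,\qquad d(P,R)=\sum_{l\ge1}2^l\kappa_l(P,R)^2,$$

$$D_\rho(P,Q)=\inf\{d(P,R)+d(Q,R):\ dR\le\rho\,dP,\ dR\le\rho\,dQ\},$$

with $\inf\emptyset=\infty$. Suppose that $k$ observations have a joint law in $\mathcal C$, and that their marginals are either all $P$ or all $Q$. Let $e_k(\mathcal C)$ be the infimum, over tests, of the sum of the two worst-case error probabilities.

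**Theorem 2.4** *Let $P,Q$ be continuous. For every $\rho\ge1$,*

$$e_k(\mathrm{NA})\ge\exp\{-C_\rho(1+kD_\rho(P,Q))\},$$

*where $C_\rho$ depends only on $\rho$. If $\delta=e_k(\mathrm{NQD})>0$, then $kD_{1/\delta}(P,Q)\le768/\delta$.*

*Hence, for any sequences of continuous marginals $P_k,Q_k$ and each of the classes NA, NOD and NQD,*

$$e_k(\mathcal C)\to0\iff kD_\rho(P_k,Q_k)\to\infty\ \text{ for every fixed }\rho.$$

This replaces the classical condition for independent samples, namely that $k$ times the squared Hellinger distance tends to infinity.

**Remark 2.1** If $F$ has mean zero and finite variance, the nearest neighbor average considered in [4], with about $n^{2\beta/(2\beta+q)}$ neighbors, has $L^2$ risk $O(n^{-\beta/(2\beta+q)})$. By (2.2), the ratio $\Omega(t)/t^2$ either stays bounded or tends to infinity as $t\to0$. So under $(H_2)$, the rate $n^{-\beta/(2\beta+q)}$ is minimax for NOD errors exactly when $\Omega(t)=O(t^2)$.

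As usual in minimax theory, the least favorable error law depends on $n$ and $g$. We do not treat unknown $F$, smoothness $\beta>1$, or exact constants.

**Example 2.1** Let $0<\alpha\le1$. Let $F_1$ be the gamma law with density $y^{\alpha-1}e^{-y}/\Gamma(\alpha)$ on $y>0$. Let $F_2$ be the equal mixture of $F_1$ and the standard Laplace law. Both are unimodal and have the same type of pole or jump at zero. Centering them does not change the rates.

| Errors | Position of the singularity | $\Omega(t)$ | $r_n(\mathrm{NA})$ and $r_n(\mathrm{NOD})$ |
|---|---|---|---|
| $F_1$ | end of the support | $\asymp t^{\alpha}$ | $\asymp n^{-\beta/(\alpha\beta+q)}$ |
| $F_2$ | interior | $\asymp t^{2\alpha}$ | $\asymp n^{-\beta/(2\alpha\beta+q)}$ |

For $q=1$, the first rate is the one known for independent errors [11]. In contrast, independent errors with law $F_2$ allow the risk

$$O\big((\log n/n)^{\beta/(\alpha\beta+q)}\big). \tag{2.5}$$

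Thus NA errors are polynomially harder than independent errors with the same density. For $q=\beta=\alpha=1$, the rate $n^{-1/3}$ is unimprovable under NA, while $(\log n/n)^{1/2}$ is attainable under independence.

**Example 2.2** Assumption $(H_2)$ cannot simply be omitted from Theorem 2.2. For $q=\beta=1$, there is a density for which, along a subsequence,

$$t_n\ge cn^{-1/3}\log^{-2}n,\qquad r_n(\mathrm{NOD})\le Cn^{-1}\log^2n.$$

Both examples are verified at the end of Section 4.

## 3 Some lemmas

**Lemma 3.1**

*(i) (cf. [14]) A uniformly random permutation of fixed numbers is NA. Unions of independent NA families are NA. Nondecreasing functions of disjoint subfamilies of an NA family are NA.*

*(ii) (cf. [13] and [4, Lemmas 3.1 and 3.3]) NOD and pairwise NQD are preserved by coordinatewise maps that are all nondecreasing or all nonincreasing. Square integrable NQD pairs have nonpositive covariance. If $X_i$ are NOD and centered, $|X_i|\le b$ and $\sum EX_i^2\le v$, then for $z>0$,*

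$$\mathbb P\Big(\Big|\sum X_i\Big|\ge z\Big)\le2\exp\Big\{-\frac{z^2}{2(2v+bz)}\Big\}.$$

*(iii) (cf. [17]) Let $(\xi,\xi')$ be a centered Gaussian vector with $\operatorname{Cov}(\xi_i,\xi'_j)\le0$ for all $i,j$. Then $\operatorname{Cov}(\phi(\xi),\psi(\xi'))\le0$ for bounded nondecreasing Borel functions $\phi,\psi$.*

Part (iii) allows a singular covariance matrix. For smooth functions it follows from the identity

$$\operatorname{Cov}(\phi(\xi),\psi(\xi'))=\sum_{i,j}\operatorname{Cov}(\xi_i,\xi'_j)\int_0^1E\big[\partial_i\phi(\xi)\,\partial_j\psi(u\xi'+\sqrt{1-u^2}\,\xi'')\big]du,$$

where $\xi''$ is an independent copy of $\xi'$. The usual approximation of monotone functions [18] gives the general case.

**Lemma 3.2** *If $\mathbb P(A_l)\le2^{-l}$ and $a_l\ge0$, then $E\big(\sum_l2^la_lI(A_l)\big)^2\le6\sum_l2^la_l^2$.*

*Proof.* The left side is at most

$$\sum_{l,j}2^{-|l-j|/2}(2^{l/2}a_l)(2^{j/2}a_j),$$

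and $\sum_{j\in\mathbb Z}2^{-|j|/2}<6$. ∎

**Lemma 3.3** *If $c_1f_0\le f\le c_2f_0$ with $c_1,c_2>0$, and $f_0$ has finitely many monotone pieces, then $(H_2)$ holds.*

*Proof.* Split $T_l$ into intervals $I$ on which $f_0$ is monotone. Their number is bounded independently of $l$. The points $y\in I$ with $y-s\notin I$ form an interval of length at most $s$, and contribute at most $\omega_l(s)$ to the integral.

On the rest of $I$, if $\rho\ge c_2/c_1$, the integrand is at most $c_2[f_0(y)-f_0(y-s)]^+$. This vanishes when $f_0$ is nonincreasing on $I$. When $f_0$ is nondecreasing, its integral telescopes and is at most $(c_2/c_1)\omega_l(s)$. Taking $\rho$ large proves the claim. ∎

The next lemma is the main construction.

**Lemma 3.4** *Let $\rho\ge1$, and let $P_i,Q_i,R_i$, $1\le i\le k$, be continuous distribution functions with $dR_i\le\rho\,dP_i$ and $dR_i\le\rho\,dQ_i$. Suppose that*

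$$\kappa_l(P_i,R_i)\le\kappa_l,\qquad \kappa_l(Q_i,R_i)\le\kappa_l$$

*for all $i,l$, and put $S=\sum_l2^l\kappa_l^2$. Then there are NA laws $\mu,\nu$, with marginals $(P_i)$ and $(Q_i)$ respectively, such that*

$$\operatorname{ov}(\mu,\nu)\ge\exp\{-C_\rho(1+kS)\}.$$

*Proof.* Put $a=1/(4\rho)$ and $c_0=a^2/10^5$. It suffices to obtain an overlap $\eta(\rho)>0$ when $kS\le c_0$. Indeed, if $S>c_0$, independent coordinates give overlap at least $\rho^{-k}$, which is enough. If $S\le c_0$, we split the indices into at most $1+2kS/c_0$ blocks, each of size at most $c_0/S$, and make the blocks independent.

Assume therefore that $kS\le c_0$. We construct $\mu$ so that it dominates a fixed multiple of a probability law that does not depend on the $P_i$.

*Step 1: overlapping strata.* Let $J\ge1$ be the least integer with $2^J\ge k$, so that $2^J\le2k$. Arrange the distinct points

$$0,\quad 1,\quad 2^{-l},\quad 1-2^{-l}\qquad(1\le l\le J)$$

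as knots $0=u_0<\dots<u_M=1$. The knots $2^{-l}$ and $1-2^{-l}$ have level $l$, and the two end knots have level $J$. Each level has at most four knots.

Let $\chi_j$ be the piecewise linear function equal to one at $u_j$ and zero at the other knots. Its support is $I_j=[u_{j-1},u_{j+1}]$, where $u_{-1}=0$ and $u_{M+1}=1$. We have

$$\sum_j\chi_j=1,\qquad \int_0^1\chi_j=\pi_j:=|I_j|/2.$$

Apart from endpoints, the $I_j$ with even $j$ partition $[0,1]$, and so do those with odd $j$. If $u_j$ has level $l$, then

$$|\chi_j'|\le2^{l+1},\qquad |I_j|\le2^{1-l},\qquad \min(u,1-u)\le2^{1-l}\ \text{ on }I_j.$$

In Steps 1 and 2 we suppress the index $i$ and write $D=P-R$. Put $\kappa_l'=\kappa_{\max(l-2,1)}$. For a knot of level $l$, we claim that

$$R(y)\in I_j\ \Longrightarrow\ |D(y)|\le\kappa_l'. \tag{3.1}$$

This is immediate for $l\le3$. For $4\le l\le J$ we have

$$\kappa_{l-2}^2\le2^{2-l}c_0/k\le c_02^{3-2l},$$

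so $\kappa_{l-2}<2^{1-l}$. At a point where $P=2^{2-l}$, it follows that $R>2^{1-l}$. Hence $R(y)\le2^{1-l}$ implies $y\in T_{l-2}(P)$. The right tail is symmetric, and (3.1) follows.

Set $\gamma_j=2^{l+4}\kappa_l'/a$, where $l=l(j)$ is the level of $u_j$. Since $\sum_l2^l\kappa_l'^2\le7S$,

$$\sum_j6k2^{-l(j)}\gamma_j^2\le24\cdot256\cdot7\,a^{-2}kS\le1. \tag{3.2}$$

In particular, $\gamma_j\le1$.

*Step 2: distributions within the strata.* Let $\bar\chi_j=(1-a)\chi_j+\frac a2I(\,\cdot\in I_j)$. These functions sum to one almost everywhere and have integrals $\pi_j$. For $0\le z\le1+a$, define

$$H_{j,z}(y)=\frac1{\pi_j}\Big\{\int_0^{R(y)}\bar\chi_j(u)\,du+z\chi_j(R(y))D(y)\Big\}.$$

Then

$$\sum_j\pi_jH_{j,z}=R+zD. \tag{3.3}$$

The product rule and $dP\ge4a\,dR$ give

$$\begin{aligned}\pi_j\,dH_{j,z}&=\big[\bar\chi_j(R)-z\chi_j(R)+z\chi_j'(R)D\big]dR+z\chi_j(R)\,dP\\&\ge\big[\bar\chi_j(R)-z(1-4a)\chi_j(R)-z|\chi_j'(R)D|\big]dR\\&\ge\frac a4\,I(R\in I_j)\,dR.\end{aligned} \tag{3.4}$$

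In the last line we used $(1+a)(1-4a)\le1-a$ and $z|\chi_j'(R)D|\le a\gamma_j/4\le a/4$. Thus $H_{j,z}$ is a continuous distribution function.

Moreover, $H_{j,z}(y)=0$ if $j>0$ and $R(y)\le u_{j-1}$, while $H_{j,z}(y)=1$ if $j<M$ and $R(y)\ge u_{j+1}$. Consequently, for $j'\ge j+2$, all $z,z'$ and all $v,v'\in(0,1)$,

$$H_{j,z}^{-1}(v)<H_{j',z'}^{-1}(v'). \tag{3.5}$$

Now let $0<j<M$. If $R(y)$ is not in the interior of $I_j$, then $H_{j,z}(y)$ is identically zero or identically one as a function of $z$. Otherwise, let $h$ be the distance from $R(y)$ to the nearer endpoint of $I_j$. By (3.4) and (3.1),

$$\pi_j\min(H_{j,z}(y),1-H_{j,z}(y))\ge ah/4,\qquad \pi_j|\partial_zH_{j,z}(y)|\le2^{l+1}h\kappa_l'.$$

Since $\varphi(\Phi^{-1}(v))\ge\frac12\min(v,1-v)$, we obtain

$$\big|\partial_z\Phi^{-1}(H_{j,z}(y))\big|\le\gamma_j. \tag{3.6}$$

*Step 3: the random vector.* Let $\tau$ be a uniformly random permutation of $1,\dots,k$. Let $W_i$ be uniform on $(0,1)$, and let $\sigma_i$ be fair bits. Take all these variables independent, and put $V_i=(\tau(i)-W_i)/k$. By Lemma 3.1(i), $V$ is NA with uniform marginals.

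Let the label $L_i$ be the index $j\equiv\sigma_i\pmod2$ for which $V_i\in I_j$. Then $\mathbb P(L_i=j)=\pi_j$. The number of labels equal to $j$ is at most

$$k|I_j|+2\le6k2^{-l(j)}.$$

Put $b_j=\gamma_j$ for $0<j<M$, and $b_0=b_M=0$. By (3.2), $\sum_ib_{L_i}^2\le1$ almost surely. Given the labels, we may therefore take a centered Gaussian vector $\zeta$ with

$$\operatorname{Var}\zeta_i=1,\qquad \operatorname{Cov}(\zeta_i,\zeta_{i'})=-b_{L_i}b_{L_{i'}}\quad(i\ne i').$$

Let $G$ be standard normal and independent of everything else. Put

$$Z=\min\{(G+w_0)^+,\,1+a\},$$

where $w_0=w_0(\rho)$ is chosen so that $EZ=1$. Restoring the index $i$, define

$$X_i=\begin{cases}H_{i,L_i,Z}^{-1}(\Phi(\zeta_i)),&0<L_i<M,\\ H_{i,L_i,1}^{-1}(\Phi(\zeta_i)),&L_i\in\{0,M\}.\end{cases}$$

Because $H_{i,j,z}$ is affine in $z$, (3.3) shows that $X_i$ has distribution function $P_i$. Let $\mu$ be the law of $X$.

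*Step 4: negative association.* Fix disjoint sets $A,B$ and bounded nondecreasing functions $\phi,\psi$. First condition on the labels. By (3.6), the event $\{X_i\le y\}$ has the form $\{\zeta_i\le\Lambda_{i,y}(G)\}$, where $\Lambda_{i,y}$ is either $b_{L_i}$-Lipschitz or identically $\pm\infty$.

It follows that $X_i$ is a nondecreasing function of the pair

$$(\zeta_i+b_{L_i}G,\ \zeta_i-b_{L_i}G).$$

Indeed, increasing both entries changes $\zeta_i$ by at least $b_{L_i}$ times the absolute change in $G$. For $i\ne i'$, each covariance between an entry of the $i$th pair and an entry of the $i'$th pair equals

$$-b_{L_i}b_{L_{i'}}\pm b_{L_i}b_{L_{i'}}\le0.$$

Lemma 3.1(iii) now gives

$$\operatorname{Cov}(\phi(X_A),\psi(X_B)\mid L)\le0. \tag{3.7}$$

The conditional law of $X_A$ depends only on $L_A$. Write $m_\phi(L_A)=E[\phi(X_A)\mid L]$, and define $m_\psi(L_B)$ similarly.

Consider two possible label vectors $L_A\le L_A'$ with the same parities. The coordinates whose labels agree have the same joint law under both, so they can be coupled to be equal. Every other coordinate is larger under $L_A'$, by (3.5). Hence $m_\phi(L_A)\le m_\phi(L_A')$.

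For fixed $\sigma$, the functions $m_\phi,m_\psi$ are thus nondecreasing on their finite domains, and they extend to nondecreasing functions. Given $\sigma$, the labels are NA, being nondecreasing functions of the $V_i$. Therefore

$$\operatorname{Cov}(m_\phi(L_A),m_\psi(L_B)\mid\sigma)\le0. \tag{3.8}$$

Finally, $E[m_\phi(L_A)\mid\sigma]$ depends only on $\sigma_A$, and $E[m_\psi(L_B)\mid\sigma]$ depends only on $\sigma_B$. These two variables are independent. The law of total covariance, with (3.7) and (3.8), proves that $X$ is NA.

*Step 5: the overlap.* Let $\lambda$ be the law of the vector $\big(H_{i,L_i,0}^{-1}(\Phi(\zeta_i))\big)_{i\le k}$. It depends only on $\rho$, $(R_i)$ and $(\kappa_l)$.

On the event $\{Z=0\}$, which has probability $\Phi(-w_0)$, this vector agrees with $X$ except at labels $0$ and $M$. There are at most two such coordinates, since $2^{-J}\le1/k$. Given the labels, they are independent of each other and of the rest. Also $dH_{i,j,1}\ge(a/4)\,dH_{i,j,0}$ by (3.4). Hence

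$$\mu\ge\Phi(-w_0)(a/4)^2\lambda.$$

The same construction for $(Q_i)$ gives an NA law $\nu$ that dominates the same measure. ∎

**Lemma 3.5** *Assume $(H_2)$. For all sufficiently small $t$, all $k$ and all $b\in[0,t]^k$, there are NA vectors $\varepsilon,\varepsilon'$ with marginals $F$ such that the laws of $\varepsilon$ and $\varepsilon'+b$ have overlap at least $\exp\{-C(1+k\Omega(t))\}$. The constant $C$ depends only on $F$.*

*Proof.* Write $\omega_l=\omega_l(t)$ and $\omega_0=\omega_1$. Take $t$ so small that $(H_2)$ applies and $\rho\omega_1\le1/2$. For $s\in[0,t]$, let $Q=F(\cdot-s)$, and let $R$ have density proportional to $\min\{f,\rho f(\cdot-s)\}$.

The normalizing integral is at least $1-\rho\omega_1\ge1/2$. Thus $dR\le2\rho\,dF$ and $dR\le2\rho\,dQ$. Integrating over either half-line of $T_l$ and using $(H_2)$ gives

$$\kappa_l(F,R)\le2\rho(\omega_l+2^{-l}\omega_1). \tag{3.9}$$

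Also $\kappa_1(Q,R)\le\omega_1+\kappa_1(F,R)$. For $l\ge2$ and $y\in T_l(Q)$ there are two cases.

If $Q(y)\ge1-2^{-l}$ or $F(y)\le2^{1-l}$, then $[y-s,y]\subset T_{l-1}$. Hence

$$|Q(y)-R(y)|\le\omega_{l-1}+\kappa_{l-1}(F,R).$$

Otherwise $F(y-s)\le2^{-l}$ and $F(y)>2^{1-l}$, which forces $\omega_{l-1}\ge2^{-l}$. Since $R(y)\le2\rho Q(y)$,

$$|Q(y)-R(y)|\le2\rho2^{-l}\le2\rho\omega_{l-1}.$$

Both $\kappa_l(F,R)$ and $\kappa_l(Q,R)$ are therefore bounded by $\kappa_l=C(\omega_{l-1}+2^{-l}\omega_1)$, and $\sum_l2^l\kappa_l^2\le C\Omega(t)$. Apply Lemma 3.4, with $s=b_i$ in coordinate $i$. ∎

**Lemma 3.6** *Assume $(H_1)$ and let $t_n\le t\le1$. There is an estimator $\tilde g_t$ such that, for all $g\in\mathcal G$ and all $x$,*

$$\mathbb P\big(|\tilde g_t(x)-g(x)|>C_1t\big)\le\begin{cases}C/N_n(t)&\text{for pairwise NQD errors},\\ 4\exp(-cN_n(t))&\text{for NOD errors}.\end{cases}$$

*The constants depend only on $q$ and $\beta$.*

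*Proof.* Write $\Omega=\Omega(t)$ and $\omega_l=\omega_l(t)$. Choose $J$ with $8/\Omega\le2^J<16/\Omega$. Since $\omega_l\le2^{1-l}$, the levels $l\le J$ contribute at least $\Omega/2$ to (2.1).

For each such $l$, choose an interval $[a_l,a_l']$ of length at most $t$ and probability at least $\omega_l/3$ inside one half-line of $T_l$. The levels belonging to one of the two sides contribute at least $\Omega/4$. After changing all signs if necessary, assume that this is the left side. Summing over those levels only, put

$$\psi_0(y)=\sum_l2^l\omega_lI(y\le a_l),\qquad \psi_1(y)=\sum_l2^l\omega_lI(y\le a_l').$$

These functions are nonincreasing, and $\psi_1(y+t)\le\psi_0(y)\le\psi_1(y)$. For $\varepsilon\sim F$, Lemma 3.2 and the Cauchy–Schwarz inequality give

$$E\psi_1(\varepsilon)-E\psi_0(\varepsilon)\ge\frac{\Omega}{12},\qquad E\psi_1(\varepsilon)^2\le6\Omega,\qquad \psi_1\le(2^{J+1}\Omega)^{1/2}<6. \tag{3.10}$$

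Let $\mathcal N$ index the $k=\lceil nt^{q/\beta}\rceil$ design points nearest to $x$. They lie within distance $C(k/n)^{1/q}$ of $x$. Since $nt^{q/\beta}\ge1/4$, it follows that $|g(x_{ni})-g(x)|\le C_0t$ on $\mathcal N$. Define

$$\tilde g_t(x)=\inf\Big\{\vartheta:\ \frac1k\sum_{i\in\mathcal N}\psi_1(Y_{ni}-\vartheta)\ge\frac{E\psi_0(\varepsilon)+E\psi_1(\varepsilon)}2\Big\}.$$

The average in this definition is nondecreasing in $\vartheta$. At $\vartheta=g(x)+C_0t$, it is at least the average of the $\psi_1(\varepsilon_{ni})$. At $\vartheta=g(x)-(C_0+1)t$, it is at most the average of the $\psi_0(\varepsilon_{ni})$.

Hence $|\tilde g_t(x)-g(x)|\le(C_0+1)t$, unless one of these two averages differs from its mean by at least $\Omega/24$. Now use (3.10), the bound $k\Omega\ge N_n(t)$, and Lemma 3.1(ii), with Chebyshev's inequality in the pairwise NQD case. ∎

## 4 Proofs of the main results

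**Proof of Theorem 2.1:** We use the rule of intersecting confidence intervals [19]. For each integer $j\ge0$ with $2^jt_n\le1$, let $B_j$ be the closed interval with center $\tilde g_{2^jt_n}(x)$ and radius $C_12^jt_n$. For larger $j$, let $B_j=\mathbb R$. Take the least $j_0$ for which

$$[-1,1]\cap\bigcap_{j\ge j_0}B_j\ne\emptyset,$$

and let $\hat g(x)$ be the midpoint of this intersection.

Choose $j_1$ with $K\le2^{j_1}<2K$. If every $B_j$ with $j\ge j_1$ contains $g(x)$, then $j_0\le j_1$, and hence

$$|\hat g(x)-g(x)|\le4\max(C_1,1)Kt_n.$$

Since $\Omega$ is nondecreasing, $N_n(2^jt_n)\ge2^{jq/\beta}$. Summing the bounds of Lemma 3.6 over $j\ge j_1$ proves the theorem. ∎

**Proof of Theorem 2.2:** Compare

$$g_0=0,\qquad g_1(z)=(t_n-\|z-x\|^\beta)^+.$$

Both belong to $\mathcal G$ for large $n$. They differ at $k\le C(nt_n^{q/\beta}+1)$ design points, so $k\Omega(t_n)\le C$.

Use Lemma 3.5 at these points and independent errors elsewhere. This gives two NA error vectors for which the laws of the data have overlap at least some constant $2\eta>0$.

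The events $\{|\hat g(x)|<t_n/2\}$ and $\{|\hat g(x)-t_n|<t_n/2\}$ are disjoint. So the two probabilities of an error of at least $t_n/2$ sum to at least $2\eta$. This proves the lower bound. The matching upper bounds follow by integrating the tails in Theorem 2.1. ∎

**Proof of Theorem 2.3:** For the upper bound, take $t=Ks_n$ with a fixed $K\ge1$. Compute $\tilde g_t$ at the design points, clip it to $[-1,1]$, and extend it by the value at a nearest design point. By Lemma 3.6 and (2.4), the uniform error is at most $CKs_n$, except with probability at most

$$4n\exp(-cK^{q/\beta}\log n).$$

For large $K$ this probability is $O(n^{-p})$, and hence $O(s_n^p)$.

For the lower bound, let $t=c_*s_n$, where $c_*\in(0,1)$ will be chosen small. Put $\gamma=q/(4\beta+2q)$. By (2.4), for large $n$ the cube contains $N\ge n^\gamma$ disjoint balls of radius $t^{1/\beta}$. Call their centers $z_1,\dots,z_N$. For $\theta\in\{0,1\}^N$, the function

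$$g_\theta(z)=\max_{j\le N}\theta_j(t-\|z-z_j\|^\beta)^+$$

belongs to $\mathcal G$. If a ball contains $k$ design points, then

$$k\Omega(t)\le C(c_*^{q/\beta}\log n+1).$$

For small $c_*$ and large $n$, Lemma 3.5 therefore supplies NA errors in each ball for which the data laws under $\theta_j=0$ and $\theta_j=1$ have overlap at least $n^{-\gamma/2}$. Make the balls independent, and use independent errors outside them. The whole error vector is NA for every $\theta$.

Give $\theta$ the uniform distribution. The data in ball $j$ can be generated by first tossing a coin with success probability $n^{-\gamma/2}$. On success, they are drawn from a law that does not depend on $\theta_j$.

The number of successes tends to infinity in probability. Given the coins and the data, the bits of the successful balls are independent and fair. Thus every estimator makes an error of at least $t/2$ at some center with probability tending to one. It follows that $r_n^\infty(\mathrm{NA})\ge cs_n$. ∎

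**Proof of Theorem 2.4:** For an admissible $R$, apply Lemma 3.4 with

$$\kappa_l=\max\{\kappa_l(P,R),\kappa_l(Q,R)\}.$$

The sum of the error probabilities of any test is at least the overlap. Taking the infimum over $R$ proves the first inequality.

For the second, note that the pairwise NQD laws with given marginals form a convex, weakly compact set. Apply Sion's minimax theorem [20] to continuous tests with values in $[0,1]$. It gives pairwise NQD laws $\mu,\nu$, with marginals $P$ and $Q$ respectively, such that $\operatorname{ov}(\mu,\nu)\ge\delta$.

Let $\lambda$ be the normalization of $\mu\wedge\nu$, and let $R$ be the average of its marginals. Then $dR\le dP/\delta$ and $dR\le dQ/\delta$. For bounded monotone $\psi$, Lemma 3.1(ii) gives

$$\Big(\int\psi\,dR-\int\psi\,dP\Big)^2\le E_\lambda\Big(\frac1k\sum_i\psi(X_i)-\int\psi\,dP\Big)^2\le\frac1{k\delta}\int\psi^2\,dP. \tag{4.1}$$

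Fix $J$, and put $\kappa_l=\kappa_l(P,R)$ and $S=\sum_{l\le J}2^l\kappa_l^2$. Choose $y_l\in T_l(P)$ with $|P(y_l)-R(y_l)|\ge\kappa_l/2$. Divide the levels into four classes according to the side of $y_l$ and the sign of this difference. One class contributes at least $S/4$.

Summing over that class, take

$$\psi(y)=\sum_l2^l\kappa_lI(y\le y_l)$$

for the left side, and use $I(y>y_l)$ instead for the right side. The left side of (4.1) is at least $S^2/64$, while $\int\psi^2dP\le6S$ by Lemma 3.2. Hence $S\le384/(k\delta)$. Let $J\to\infty$ and repeat the argument for $Q$. This proves the second inequality.

The stated equivalence follows because $e_k(\mathrm{NA})\le e_k(\mathrm{NOD})\le e_k(\mathrm{NQD})$ and $D_\rho$ is nonincreasing in $\rho$. ∎

**Verification of Example 2.1:** For $F_1$, we have $\omega_l(t)\asymp\min(2^{-l},t^\alpha)$, so $\Omega(t)\asymp t^\alpha$. For $F_2$, we have $\omega_1(t)\asymp t^\alpha$, and the density is at most $C2^{-l}$ on $T_l$ for $l\ge3$. Hence $\Omega(t)\asymp t^{2\alpha}$. Theorem 2.2 gives the table.

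To prove (2.5), take $t=(C_2\log n/n)^{\beta/(\alpha\beta+q)}$ and $w=Kt$. Use the neighbors $\mathcal N$ from Lemma 3.6, and estimate $g(x)$ by a maximizer of

$$U(\vartheta)=\frac1k\sum_{i\in\mathcal N}\big[I(\vartheta<Y_{ni}\le\vartheta+w)-I(\vartheta-w<Y_{ni}\le\vartheta)\big]$$

over $\vartheta\in t\mathbb Z\cap[-2,2]$.

We can write $F_2(y)=c_\alpha(y^+)^\alpha+F_0(y)$, where $c_\alpha>0$ and $F_0$ is continuously differentiable. The mean of the $i$th summand is therefore, uniformly in $i$ and $\vartheta$,

$$c_\alpha w^\alpha\,h\Big(\frac{\vartheta-g(x_{ni})}w\Big)+o(w),$$

where

$$h(z)=((z+1)^+)^\alpha-2(z^+)^\alpha+((z-1)^+)^\alpha.$$

The function $h$ is continuous, $h(0)=1$, and $h(z)\le0$ for $|z|\ge1$. Fix $K$ large. Then $EU(\vartheta)\ge c_\alpha w^\alpha/2$ at the grid point nearest to $g(x)$, whereas $EU(\vartheta)\le o(w^\alpha)$ whenever $|\vartheta-g(x)|>w+C_0t$.

The summands are independent, bounded by one, and have variance $O(t^\alpha)$. By Bernstein's inequality, the error exceeds $w+C_0t$ with probability at most $Ct^{-1}\exp(-ckt^\alpha)$. Since $kt^\alpha\ge C_2\log n$, a large $C_2$ gives (2.5). ∎

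**Verification of Example 2.2:** Let $n_1$ be large and $n_{j+1}=2^{n_j}$. Put

$$w_j=n_j^{-1}\log^2n_j,\qquad h_j=n_j^{-2/5},\qquad h_j'=h_j+10w_j.$$

Let $\mu_j$ and $\mu_j'$ be uniform on the points of $[0,1]$ within distance $w_j$ of $h_j\mathbb Z$ and $h_j'\mathbb Z$, respectively. Let $F$ be the mixture that gives weight $2^{-j-1}$ to each of $\mu_j$ translated by $5j$ and $\mu_j'$ translated by $-5j$.

Take $n=n_j$ and $t=n^{-1/3}$. An interval of length $t$ has mass at most $Ct$ under $\mu_i$ and $\mu_i'$ for $i\ge j$, and at most $Ct\log n$ for $i<j$. Up to a null set, $T_l$ consists of the components with $i\ge l$. Hence

$$\omega_l(t)\le C2^{-l}t\log n,\qquad \Omega(t)\le Ct^2\log^2n.$$

By (2.3) and the monotonicity of $\Omega$, this gives $t_n\ge cn^{-1/3}\log^{-2}n$.

On the other hand, consider the $k=\lfloor nw_j\rfloor$ observations nearest to $x$. At their design points $g$ differs from $g(x)$ by at most $w_j$. Since $|g|\le1$, each observation reveals which component contains its error.

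Apply Lemma 3.1(ii) to the counts below the endpoints of the two $j$th components. Both components are represented in the sample, except with probability at most $C\exp(-ck4^{-j})$. This is smaller than every power of $1/n$.

We then know $g(x)$ modulo $h_j$ and modulo $h_j'$, each to within $2w_j$. The difference $\Delta$ of two compatible values in $[-1,1]$ satisfies

$$|\Delta-lh_j|\le4w_j,\qquad |\Delta-l'h_j'|\le4w_j$$

for some integers $l,l'$ with $|l'|\le3/h_j$. Hence $|(l-l')h_j-10l'w_j|\le8w_j$. Because $w_j/h_j^2\to0$, this forces first $l=l'$ and then $l'=0$. So $|\Delta|\le4w_j$, and choosing any compatible value gives risk $O(w_j)$. ∎
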